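\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{informal}{Main result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The $1/(mn)$ Law for Collegial Ensembles\\ and Its Sharp Regularity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collegial ensemble is a scaled sum of $m$ networks of width $n$ that are trained jointly. Littwin et al.\ argued that, for analytic activations, its Neural Tangent Kernel (NTK) changes by $\mathcal O_p(1/(mn))$ in any fixed time. Their argument assumes a conjecture and an exchange of limits. We prove a stronger law unconditionally and determine how much smoothness it needs. At every depth, the total variation of the kernel along gradient flow is $\mathcal O_p(1/(mn))$ for Lipschitz activations whose second derivative lies in $L^2+L^\infty$, under a mild non-degeneracy condition when that derivative is unbounded. There is no logarithmic factor and no relation between $m$ and $n$. On bounded time intervals the constants are independent of the number and dimension of the examples. When the expected feature Gram matrix is positive definite, the bound holds for all time. The rate is optimal, and so is the regularity. For activations with slope bounded above and away from zero, the law fails already with one hidden layer unless the second derivative is square integrable.
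\end{abstract}

\section{Introduction}
An over-parameterized model $F$ is simple to analyze as long as its NTK, $K(x,x')=\nabla F(x)\cdot\nabla F(x')$, stays nearly constant, since training is then close to kernel regression \cite{NTK,wide}. Large width is one way to slow the kernel down. Littwin et al.\ \cite{CE} studied another, the collegial ensemble (CE), which adds up $m$ independently initialized copies of a network of width $n$. Their main theorem states that for analytic activations and any fixed $t$,
\begin{equation}\label{eq:old}
K(\Theta_t)-K(\Theta_0)=\mathcal O_p\big(1/(mn)\big).
\end{equation}
Its derivation expands the kernel in powers of $t$, assumes that the series commutes with the limits in $m$ and $n$, and bounds the coefficients by a conjecture of Dyer and Gur-Ari \cite{guy}. The closest rigorous result we know is due to Huang and Yau \cite{HY}. It concerns $m=1$, loses powers of $\log n$, has a limited time horizon, and uses bounded higher derivatives of the activation.

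Both arguments differentiate the kernel repeatedly along the flow, so neither shows how much smoothness \eqref{eq:old} requires. In this work we differentiate it once, and compare the distribution of the trained weights with the Gaussian distribution of the initial ones. This leads to the following answer.

\begin{informal}[Informal]
The NTK of a collegial ensemble travels a total distance of order $1/(mn)$ during training. The regularity threshold for this law is square integrability of $\phi''$, where $\phi$ is the activation.
\end{informal}

We make three contributions.
\begin{enumerate}
\item We bound the total variation of the kernel by $\mathcal O_p(1/(mn))$ when $\phi''\in L^2+L^\infty$. The bound covers single wide networks, large ensembles of fixed width, and everything in between. It holds on bounded time intervals uniformly in the dataset, and on $[0,\infty)$ for a fixed non-degenerate dataset.
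\item We prove a matching lower bound at every depth, however $mn$ tends to infinity.
\item We prove that square integrability of $\phi''$ is necessary. In particular, analyticity is neither necessary nor sufficient for the bound to hold uniformly on a time interval.
\end{enumerate}
Sec.~\ref{sec:drift} defines the model and states the upper bound. Sec.~\ref{sec:opt} states the two converses, and Sec.~\ref{sec:related} discusses earlier work. All proofs are in the appendix.

\section{Kernel Drift in Collegial Ensembles}\label{sec:drift}
Each member of the ensemble has $L$ hidden layers of width $n$. Its parameters are $\theta=(w,a)$, with hidden weights $w=(W^1,\dots,W^L)$ and output weights $a\in\R^n$. On input $x\in\R^{n_0}$ it computes
\[
u^0=\big(\sqrt{2/n_0}\,x,\ \beta\big),\quad z^l=W^lu^{l-1},\quad h^l=\phi(z^l),\quad u^l=\big(\sqrt{2/n}\,h^l,\ \beta\big),\quad f(x;\theta)=\frac{a\cdot h^L}{\sqrt n}.
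\]
Here $\beta\ge0$ scales the biases, and $\beta=0$ is the model of \cite{CE}. All parameters start as independent standard Gaussians. With $\Theta=(\theta_1,\dots,\theta_m)$, the ensemble, its NTK and its feature kernel are
\[
F(x)=\frac1{\sqrt m}\sum_{j=1}^mf(x;\theta_j),\qquad K(x,x')=\nabla_\Theta F(x)\cdot\nabla_\Theta F(x'),\qquad \Sigma(x,x')=\frac1{mn}\sum_{j=1}^mh^L_j(x)\cdot h^L_j(x').
\]
Given data $(x_c,y_c)_{c=1}^N$, put $F_c=F(x_c)$ and $r_c=F_c-y_c$. We also write $K,\Sigma$ for the $N\times N$ matrices on the training inputs. Since $\Sigma$ is the contribution of the output weights to $K$, we have $K\succeq\Sigma$. The ensemble is trained by gradient flow on $\mathcal L=\frac1{2N}\sum_cr_c^2$:
\begin{equation}\label{eq:flow}
\dot\Theta_t=V(\Theta_t),\qquad V=-\frac1N\sum_cr_c\nabla F_c .
\end{equation}
Other learning rates only rescale time.

\begin{assumption}\label{ass}
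The activation is $C^1$, its derivative is bounded and locally absolutely continuous, and $\phi''\in L^2(\R)+L^\infty(\R)$. All training and test inputs satisfy $|u^0|\le\rho$, and $|y_c|\le\rho$. At least one of the following holds:
\begin{enumerate}
\item[(i)] $\phi''$ is bounded;
\item[(ii)] $\beta>0$;
\item[(iii)] $\inf\phi'>0$, $n\ge2$, and all inputs satisfy $|u^0|\ge1/\rho$.
\end{enumerate}
\end{assumption}

Case (i) contains tanh, softplus and GELU, as well as ELU and softsign, which are not $C^2$. In cases (ii) and (iii), $\phi''$ may be unbounded on every interval. These conditions keep the preactivations from concentrating on its singularities. The field $V$ then need not be locally Lipschitz, so uniqueness of the flow is part of what must be proved.

For infinite time we need $\E\Sigma(\Theta_0)$ to be positive definite. This matrix does not depend on $m$, and the following lemma gives a sufficient condition.

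\begin{lemma}[Non-degenerate features]\label{lem:gram}
Let $\phi$ be $C^1$, Lipschitz and not affine. Let $\beta>0$, and let the training inputs be distinct. Then there is $\lambda>0$ such that $\E\Sigma(\Theta_0)/N\succeq\lambda I$ for all $m,n$.
\end{lemma}

\begin{theorem}[Total drift of the NTK]\label{thm:main}
Suppose Assumption~\ref{ass} holds. Fix inputs $x,x'$ and $\varepsilon>0$, and suppose that either
\begin{enumerate}
\item[(a)] $0<T<\infty$, or
\item[(b)] $T=\infty$ and $\E\Sigma(\Theta_0)/N\succeq\lambda I$ for some $\lambda>0$.
\end{enumerate}
There are constants $C,M_0$ such that, whenever $mn\ge M_0$, the following holds with probability at least $1-\varepsilon$. Eq.~\eqref{eq:flow} has exactly one solution on $[0,T)$, and
\begin{equation}\label{eq:main}
\sup_{k,\ 0\le t_0<\dots<t_k<T}\ \sum_{i=1}^k\big|K(x,x';\Theta_{t_i})-K(x,x';\Theta_{t_{i-1}})\big|\ \le\ \frac{C}{mn}.
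\end{equation}
The constants depend only on $\phi,\beta,L,\rho,\varepsilon$, together with $T$ in case (a) and $N,\lambda$ in case (b).
\end{theorem}

In particular $\sup_{t<T}|K(x,x';\Theta_t)-K(x,x';\Theta_0)|=\mathcal O_p(1/(mn))$. Case (a) needs no eigenvalue condition, and it allows $N$ and $n_0$ to be arbitrarily large compared with $mn$.

The proof is in Appendices~\ref{app:init} and~\ref{app:main}. The derivative of $K$ along $\nabla F_c$ is an odd cubic polynomial in the output weights, and under the Gaussian measure its $L^2$ norm is $\mathcal O(1/(mn))$. Liouville's formula shows that, outside an event of small probability, the flow distorts that measure by a factor independent of $m$ and $n$. The estimate at initialization therefore remains valid during training. The distortion grows exponentially in $t$, because training contracts the $N$ directions in which the outputs vary. For case (b) we show that the trained weights occupy a correspondingly thin set, which cancels this growth.

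\section{Optimal Rate and Regularity}\label{sec:opt}
Both converses use a single training example with $u^0\ne0$, so that $K$ is a scalar. They are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Optimal rate]\label{thm:rate}
Let $N=1$ and $u^0\neq0$, and let $L$ be arbitrary. Let $\phi\in C^3$ be non-affine, with $\phi',\phi'',\phi'''$ bounded. For every $\varepsilon>0$ and every sufficiently small $t>0$ there is $c>0$ such that, for all sufficiently large $mn$,
\[
\Prob\big(|K(\Theta_t)-K(\Theta_0)|\ge c/(mn)\big)\ge1-\varepsilon .
\]
\end{theorem}

For $L\ge2$ the number $p$ of parameters is of order $mn^2$. In the setting of Theorem~\ref{thm:rate}, the drift is therefore of exact order $p^{-1/2}$ for a single network and $p^{-1}$ for an ensemble of fixed width. This confirms the advantage of multiplicity over width that was predicted in \cite{CE}.

\begin{theorem}[Optimal regularity]\label{thm:reg}
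Let $N=L=1$, $u^0\ne0$ and $0<T<\infty$. Let $\phi\in C^1$ satisfy $0<\inf\phi'\le\sup\phi'<\infty$. Unless $\phi'$ is locally absolutely continuous and $\E\phi''(z)^2<\infty$ for $z\sim N(0,|u^0|^2)$, we have
\[
mn\,\sup_{t\le T}|K(\Theta_t)-K(\Theta_0)|\longrightarrow\infty\quad\text{in probability as }mn\to\infty .
\]
\end{theorem}

Theorem~\ref{thm:reg} and case (iii) of Theorem~\ref{thm:main} together give a characterization.

\begin{corollary}
Let $\phi\in C^1$ satisfy $0<\inf\phi'\le\sup\phi'<\infty$, with $\phi'$ Lipschitz outside a bounded interval. Consider ensembles with $n\ge2$. The law
\[
\sup_{t\le T}\|K(\Theta_t)-K(\Theta_0)\|=\mathcal O_p\big(1/(mn)\big),\qquad mn\to\infty,
\]
holds for all depths, all datasets with nonzero inputs and all $T<\infty$ if and only if the distributional derivative $\phi''$ belongs to $L^2_{\rm loc}$.
\end{corollary}

For example, if $\phi'(z)=1+\min(|z|^\alpha,1)$ with $\alpha>0$, the law holds exactly when $\alpha>1/2$. Theorem~\ref{thm:reg} also applies to $\phi'(z)=2+\sin(e^{z^2})$ with $|u^0|=1$. This activation is entire and Lipschitz, yet its maximal drift on $[0,T]$ is not $\mathcal O_p(1/(mn))$.

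\section{Related Work}\label{sec:related}
Constancy of the NTK at infinite width was shown in \cite{NTK}. Lee et al.\ \cite{wide} gave a time-uniform bound of order $n^{-1/2}$ and observed the order $1/n$ numerically. Dyer and Gur-Ari \cite{guy} derived that order from a conjecture about correlation functions at initialization, which was proved for polynomial activations in \cite{AG}. The rate $1/(mn)$ is due to \cite{CE}, and ensembles with shared weights are studied in \cite{emb}. In \cite{HN}, the first update of the kernel is computed for deep ReLU networks. Recent work gives rates of order $n^{-1/2}$, up to logarithms, for the convergence of trained networks of general architecture \cite{MG}, and a machine-checked lazy training theorem for two-layer networks \cite{Zhu}.

For $m=1$, Huang and Yau \cite{HY} prove $\|\partial_tK\|_\infty\lesssim(1+t)(\log n)^C/n$ for $t\le n^{p/(2p+2)}/(\log n)^{C'}$. They assume that $\phi$ has $2p+1$ bounded derivatives and that any $2p+1$ inputs are linearly independent. Their failure probability is much smaller than ours, their dependence on $t$ is explicit, and they also treat higher-order kernels. Theorem~\ref{thm:main} removes the logarithms, the higher derivatives and the linear independence, and it covers all $m$ and infinite time. The smallness of odd-order kernels at initialization appears in both \cite{guy} and \cite{HY}.

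Several of our tools come from the theory of differential equations. Control of a flow through its Gaussian divergence goes back to Cruzeiro \cite{Cru} and was extended to Sobolev fields in \cite{AF}. Maximal functions were used to compare trajectories in \cite{CDL}. The one-sided form that gives uniqueness follows Caravenna and Crippa \cite{CC}, who credit discussions with Jabin. Our volume estimate uses a Lyapunov--Perron argument and is in the spirit of the volume lemma of \cite{BR}.

\section{Conclusion}
Width and multiplicity slow the kernel of a collegial ensemble through their product, and a square-integrable second derivative is the threshold for the rate $1/(mn)$. Our results concern fixed depth and Lipschitz $C^1$ activations, so they cover neither ReLU nor polynomials of degree above one. We have not tracked how the constants depend on depth. Doing so would allow a comparison with the variance criterion that \cite{CE} uses to select architectures.

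\appendix
\section*{Appendix}
Throughout, $M=mn$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Brackets $\langle\cdot\rangle$ denote the average over all training indices inside them, and $|r|_N=\langle r_c^2\rangle^{1/2}$. A product of vectors written without a dot is coordinatewise. We use the operators
\[
\Gamma_x=\nabla F(x)\cdot\nabla,\qquad \Gamma_c=\Gamma_{x_c},\qquad \cN=\Theta\cdot\nabla-\Delta .
\]
We also use the Gaussian Poincar\'e inequalities $\Var g\le\E|\nabla g|^2$ and $\E|g-\E g|\le C\,\E|\nabla g|$, where $C$ is absolute \cite{Pis}.

\section{Estimates at Initialization}\label{app:init}
In this section $\phi$ is $C^2$ and satisfies Assumption~\ref{ass}. The symbol $o(1)$ refers to $M\to\infty$. Constants and $o(1)$ terms are uniform in $m,n,N,n_0$ and the data. They are also uniform over the mollifications, by smooth probability densities supported in $[-1,1]$, of any fixed activation satisfying Assumption~\ref{ass}. This uniformity will let us remove the $C^2$ hypothesis later.

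\subsection{Averages of the second derivative}
Put
\[
\omega(z)=\sup_{z'\ne z}\frac{|\phi'(z')-\phi'(z)|}{|z'-z|}\ \ge\ |\phi''(z)|,\qquad \psi_B=(\omega^2-B)_+ .
\]
By truncation, $\phi''=\chi_1+\chi_2$ with $\chi_1$ bounded and $\|\chi_2\|_{L^2}$ as small as we wish. Mollification increases neither norm. The function $\omega$ is at most $\|\chi_1\|_\infty$ plus the uncentered maximal function of $\chi_2$. The Hardy--Littlewood inequality in $L^2$ therefore gives $B_0\ge1$ and a finite function $\eta$, common to all mollifications, such that
\[
\|\psi_B\|_{L^1}\le\eta(B)\quad(B\ge B_0),\qquad \lim_{B\to\infty}\eta(B)=0 .
\]
In case (i) we choose $B_0$ so that $\psi_{B_0}=0$.

For a single member, define
\[
P=2+\sum_{l=2}^L\frac{\|W^l\|}{\sqrt n}+\sum_x\frac{|z^1(x)|}{\sqrt n},\qquad Q=1+\frac1n\sum_{l,i}\omega(z^l_i(x))^2 .
\]
The sum over $x$ runs over the at most three inputs involved in a given estimate. Both quantities depend only on $w$. By the standard tail bound for the norm of a Gaussian matrix, $P$ has bounded moments of every order and $\Prob(P>C)\le Ce^{-n}$. We write $A\lesssim A'$ for $A\le CP^CA'$.

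\begin{lemma}\label{lem:avg}
Fix $p\ge0$. For $B\ge B_0$ we have $\E[P^p\psi_B(z^l_i)]\le C\eta(B)$, and hence $\E[P^pQ]\le C$. If $U_1,\dots,U_m$ are independent copies of $P^pQ$, there is a constant $C_*$ such that $\E(\frac1m\sum_jU_j-C_*)_+=o(1)$.
\end{lemma}

\begin{proof}
The first claim is trivial in case (i). In the other cases we have $\E|u^l|^{-3/2}\le C$. In case (ii) this holds because $|u^l|\ge\beta$. In case (iii), given $u^{l-1}$, the coordinates of $h^l$ are independent with densities at most $C/|u^{l-1}|$. Bounding the volume of a ball gives
\begin{equation}\label{eq:ball}
\Prob\big(|u^l|\le s|u^{l-1}|\ \big|\ u^{l-1}\big)\le(Cs)^n .
\end{equation}
Since $n\ge2$, the negative moment bound follows by induction on $l$.

Condition on the layers below $l$. Let $\zeta$ be the component of row $i$ of $W^l$ along $u^{l-1}$, so that $z^l_i=|u^{l-1}|\zeta$. It is a standard Gaussian independent of all remaining weights. Let $P_0$ be the value of $P$ when $\zeta$ is replaced by $0$. Then $|P-P_0|\le C|\zeta|$, and integrating over $\zeta$ gives
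\[
\E_\zeta[P^p\psi_B(z^l_i)]\le CP_0^p\,\eta(B)/|u^{l-1}| .
\]
H\"older's inequality proves the first claim.

Now write $P^pQ=U'+U''$, where $U'$ is obtained by replacing $\omega^2$ with $\min(\omega^2,B)$. Then $\E U''\le C\eta(B)$ and $\E U'^2\le CB^2$, while $\E U'\le C_1$ with $C_1$ independent of $B$. Thus
\[
\E\Big(\frac1m\sum_jU_j'-C_1\Big)_+\le\frac{CB}{\sqrt m}.
\]
We need a second bound for large $n$. Consider the event that $P\le C$ and, in cases (ii) and (iii), $\min_l|u^l|\ge c$. By \eqref{eq:ball}, for suitable constants its complement has probability at most $Ce^{-n}$. Given the lower layers, $\frac1n\sum_i\min(\omega(z_i^l)^2,B)$ has variance at most $B^2/n$. On our event its conditional mean is at most $B_0+\eta(B_0)/c$. Hence $\E(U'-C_2)_+\le CB/\sqrt n$, with $C_2$ independent of $B$. By convexity the same bound holds for $\frac1m\sum_jU'_j$.

Take $C_*=\max(C_1,C_2)$. Since $\max(m,n)\ge\sqrt M$, the quantity in the lemma is at most $C(BM^{-1/4}+\eta(B))$. Choose $B=B_0M^{1/8}$.
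\end{proof}

\subsection{Velocity, divergence and stability}
\begin{lemma}\label{lem:init}
The following hold under the Gaussian measure.
\begin{enumerate}
\item[(a)] For fixed hidden weights, $\Gamma_{x''}K(x,x')$ and $\Gamma_{x''}\Sigma(x,x')$ are polynomials of degree at most $3$ in the output weights. Their second moments are at most $C/M^2$.
\item[(b)] We can write $\langle(\cN F_c)^2\rangle^{1/2}=X+Y_0$, where $X,Y_0\ge0$ are convex in the output weights, $\E e^{sX}\le2e^{Cs^2}$ for all $s\ge0$, and $\E Y_0=o(1)$.
\item[(c)] There is a locally bounded $\Lambda_x\ge0$, convex in the output weights, such that $\E\Lambda_x^2=o(1)$ and
\[
|\nabla F(x;\Theta')-\nabla F(x;\Theta)|\le\Lambda_x(\Theta)\,|\Theta'-\Theta|\qquad\text{whenever }|\Theta'-\Theta|\le1 .
\]
\item[(d)] $\E F(x)^2+\E K(x,x)\le C$. Each entry of $K-\E K$ and of $\Sigma-\E\Sigma$ is $o(1)$ in $L^1$.
\end{enumerate}
\end{lemma}

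\begin{proof}
We first consider one member. For a direction $v=(V^1,\dots,V^L)$ in the hidden weights,
\[
\partial_vz^l=V^lu^{l-1}+W^l\partial_vu^{l-1},\qquad \partial_vu^l=\big(\sqrt{2/n}\,\phi'(z^l)\partial_vz^l,\ 0\big).
\]
By induction,
\begin{equation}\label{eq:basic}
|u^l|\lesssim1,\qquad |z^l|\lesssim\sqrt n,\qquad |\partial_vz^l|\lesssim|v|,\qquad |\partial_vu^l|\lesssim|v|/\sqrt n .
\end{equation}
Put $J=\partial h^L/\partial w$, $g^l=\partial f/\partial h^l$ and $\bar g^l=\phi'(z^l)g^l$. If $\bar W$ denotes $W$ without its last column, then
\begin{equation}\label{eq:back}
g^L=\frac a{\sqrt n},\qquad g^{l-1}=\sqrt{2/n}\,(\bar W^l)^\top\bar g^l,\qquad \nabla_{W^l}f=\bar g^l(u^{l-1})^\top,\qquad \nabla_af=\frac{h^L}{\sqrt n}.
\end{equation}
Thus $g^l$, $\bar g^l$ and $\nabla_wf=J^\top a/\sqrt n$ are linear functions of $a$ with operator norm $\lesssim n^{-1/2}$.

\emph{(a)} For directions $p=(v,\alpha)$ and $p'=(v',\alpha')$, the chain rule gives
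\begin{align}
\nabla^2f(p,p')={}&\frac{\alpha\cdot Jv'+\alpha'\cdot Jv}{\sqrt n}+\sum_l\bar g^l\cdot\big(V^l\partial_{v'}u^{l-1}+V'^l\partial_vu^{l-1}\big)\notag\\
&+\sum_{l,i}\phi''(z_i^l)\,g_i^l\,\partial_vz^l_i\,\partial_{v'}z^l_i .\label{eq:hess}
\end{align}
Evaluate this at the input $x$, with $p=\nabla f(x')$ and $p'=\nabla f(x'')$. Then $\alpha,\alpha'$ do not depend on $a$ and have norm $\lesssim1$. The first term is linear in $a$, with coefficient vector of norm $\lesssim1/n$. The second is a trilinear form in $(a,a,a)$ of norm $\lesssim n^{-2}$, so its gradient in $a$ has norm $\lesssim|a|^2/n^2$.

Each layer of the third term has the form $\sum_i\phi''(z^l_i)(A_1a)_i(A_2a)_i(A_3a)_i$, where the matrices $A_k$ depend only on $w$ and $\|A_k\|\lesssim n^{-1/2}$. Its gradient in $a$ consists of three terms, each estimated as follows:
\[
\E_a\big|A_1^\top\big[\phi''(z^l)(A_2a)(A_3a)\big]\big|^2\le3\|A_1\|^2\|A_2\|^2\|A_3\|^2\sum_i\phi''(z^l_i)^2\lesssim Q/n^2 .
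\]
The whole expression is odd in $a$, so it has conditional mean zero. The Poincar\'e inequality in $a$ alone and Lemma~\ref{lem:avg} give
\begin{equation}\label{eq:three}
\E\big[\nabla^2f(x)\big(\nabla f(x'),\nabla f(x'')\big)^2\big]\le C/n^2 .
\end{equation}
The derivative of the member's NTK along $\nabla f(x'')$ is a sum of two such expressions. The derivative of $h^L(x)\cdot h^L(x')/n$ in that direction is linear in $a$, with coefficient vector of norm $\lesssim1/n$. Finally, $\Gamma_{x''}K$ and $\Gamma_{x''}\Sigma$ equal $m^{-3/2}$ times a sum of $m$ independent copies of these centered variables.

\emph{(b)} We have $\cN f=a\cdot(h^L+\cN h^L)/\sqrt n$, and
\[
\cN z^l=z^l+W^l\cN u^{l-1},\qquad \cN h^l_i=\phi'(z^l_i)\,\cN z^l_i-\phi''(z^l_i)|\nabla z_i^l|^2 .
\]
By \eqref{eq:basic} and induction, $|\cN h^l|^2\lesssim nQ$. Given all hidden weights, $\cN F_c$ is therefore a centered Gaussian whose variance is at most $C$ times the average of $P^CQ$ over the members. These Gaussians are jointly Gaussian in $c$.

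Let $\nu=\langle(\cN F_c)^2\rangle^{1/2}$, and let $\sigma^2$ be the conditional mean of $\nu^2$. Lemma~\ref{lem:avg} and convexity give a constant $C_0$ with $\E(\sigma^2-C_0)_+=o(1)$. Set $X=\nu\one\{\sigma^2\le2C_0\}$ and $Y_0=\nu\one\{\sigma^2>2C_0\}$. Then $\E Y_0^2\le2\E(\sigma^2-C_0)_+=o(1)$.

When $\sigma>0$, the ratio $\nu^2/\sigma^2$ is conditionally a convex combination of squared standard Gaussians. By Jensen's inequality, $e^{\nu^2/(4\sigma^2)}$ has conditional mean at most $\sqrt2$. The bound on $X$ follows from $s\nu\le\nu^2/(4\sigma^2)+s^2\sigma^2$.

\emph{(c)} Let $d=|\theta'-\theta|\le1$, and let $[\,\cdot\,]$ denote the increment from $\theta$ to $\theta'$. On the segment between them $P$ changes by at most a constant. So \eqref{eq:basic} gives $|[z^l]|\lesssim d$ and $|[u^l]|\lesssim d/\sqrt n$. We have $|[g^L]|\le d/\sqrt n$, and by \eqref{eq:back},
\[
|[\bar g^l]|\lesssim|[g^l]|+d\max_i|g^l_i|\,\omega(z^l_i),\qquad |[g^{l-1}]|\lesssim|[\bar g^l]|+d|a|/n .
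\]
All quantities outside square brackets are evaluated at $\theta$. It follows that $|[\nabla f]|\le\ell(\theta)d$, where
\[
\ell=CP^C\Big(n^{-1/2}+|a|/n+\max_{l,i}|g^l_i|\,\omega(z^l_i)\Big).
\]
Take $\Lambda_x=m^{-1/2}\max_j\ell(\theta_j)$. Since $\omega^2\le B+\psi_B$, we have $\ell^2\le\ell_1+\ell_2$ with
\[
\ell_1\lesssim\frac1n+\frac{|a|^2}{n^2}+B\max_{l,i}(g^l_i)^2,\qquad \ell_2\lesssim\sum_{l,i}(g^l_i)^2\psi_B(z^l_i).
\]
Given $w$, each $g_i^l$ is Gaussian with variance $\lesssim1/n$. Hence $\E\ell_1^2\le CB^2/n$, and $\E\ell_2\le C\eta(B)$ by Lemma~\ref{lem:avg}. Therefore
\[
\E\Lambda_x^2\le m^{-1}(m\,\E\ell_1^2)^{1/2}+\E\ell_2\le C\big(BM^{-1/2}+\eta(B)\big).
\]
This is $o(1)$ for $B=B_0M^{1/4}$.

\emph{(d)} The moment bounds follow from \eqref{eq:basic} and \eqref{eq:back}. By (c), $\|\nabla^2F(x)\|\le\Lambda_x$. So the gradients of $K(x,x')$ and $\Sigma(x,x')$ have norm at most $\Lambda_x|\nabla F(x')|+\Lambda_{x'}|\nabla F(x)|$, which has mean $o(1)$. Apply the $L^1$ Poincar\'e inequality.
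\end{proof}

\section{Proofs of Lemma 1 and Theorem 1}\label{app:main}

\subsection{Proof of Lemma 1}
Let $u_1,\dots,u_N$ be distinct vectors with last coordinate $\beta$. We claim that the functions $\xi\mapsto\phi(\xi\cdot u_c)$ are linearly independent. Restricting a linear relation to a suitable plane gives $\sum_c\alpha_c\phi(st_c+b)=0$ for all $s,b$, with distinct numbers $t_c$. The same relation holds for any mollification $\tilde\phi$. A fine mollification is Lipschitz and not affine, so it is not a polynomial. Differentiating $k$ times at $s=0$ gives $\sum_c\alpha_ct_c^k=0$ for every $k\ge0$, and hence $\alpha=0$. Consequently the Gram matrix of these functions under a standard Gaussian $\xi$ is positive definite.

Fix $n$. With positive probability, the first neuron of each layer takes distinct preactivation values on the inputs, all in an interval where $\phi$ is injective. The vectors $u^{L-1}(x_c)$ are then distinct, so $\E\Sigma\succ0$. As $n\to\infty$, the law of large numbers shows, layer by layer, that the Gram matrix of the vectors $h^l(x_c)/\sqrt n$ converges in probability to a deterministic limit. By the claim and induction, each limit is positive definite. Moments are bounded, so $\E\Sigma$ converges to the last of these limits. Thus $\inf_n\lambda_{\min}(\E\Sigma)>0$. \qed

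\subsection{Good events and change of variables}
We turn to Theorem~\ref{thm:main}. The field $V$ is continuous. Along any solution the loss does not increase and $|\Theta_t-\Theta_0|^2\le t\mathcal L(\Theta_0)$, so solutions exist for all $t\ge0$. Until Sec.~\ref{sec:rough} we assume $\phi\in C^2$, with the uniformity described in Appendix~\ref{app:init}. The flow map $\Phi_t$ is then a $C^1$ diffeomorphism onto an open set. In case (b), constants may also depend on $N$ and $\lambda$.

Put $\Lambda=\langle\Lambda_{x_c}^2\rangle^{1/2}$ and
\[
G=1+M^2\big\langle(\Gamma_cK(x,x'))^2+(\Gamma_cK_{bb})^2+(\Gamma_cK_{bb'})^2+(\Gamma_c\Sigma_{bb'})^2\big\rangle,\qquad Y=Y_0+\Lambda+G/M .
\]
Lemma~\ref{lem:init} gives $\E G\le C$ and $\E Y=o(1)$. Along the flow $\frac d{dt}=-\langle r_c\Gamma_c\rangle$. By Cauchy--Schwarz and $\sqrt G\le G$,
\begin{equation}\label{eq:speed}
\max\big\{|\dot K(x,x')|,\ |\tr\dot K|/N,\ \|\dot K\|/N,\ \|\dot\Sigma\|/N\big\}\le|r|_N\,G/M .
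\end{equation}

In case (a) set $\delta=1$. In case (b) let $\delta\le\min(\frac12,\frac{\lambda}{16N})$ be the constant chosen in Lemma~\ref{lem:vol} below, and put $\bar K=\E K/N\succeq\lambda I$. Let $\Omega_0$ be the event that $|r|_N\le R$ and $\tr K/N\le R$ at time $0$. In case (b), we also require $K/N$ and $\Sigma/N$ to be within $\delta$ of their means in operator norm at time $0$. By Lemma~\ref{lem:init}(d), we can fix $R$ so that $\Prob(\Omega_0)\ge1-\varepsilon/4$ for large $M$.

Let $\varrho(t)=R$ in case (a) and $\varrho(t)=Re^{-\lambda t/2}$ in case (b). For $t<T$ define
\[
\cX_t=\int_0^t\varrho(s)X(\Theta_s)\,ds,\qquad \cY_t=\int_0^t\varrho(s)Y(\Theta_s)\,ds,\qquad E_t=\Omega_0\cap\{\cY_t\le\delta\}.
\]
On $E_t$ we have $|r_s|_N\le\varrho(s)$ for all $s\le t$. In case (a) this is monotonicity of the loss, and \eqref{eq:speed} then gives $\tr K(\Theta_s)/N\le R+1$. In case (b), the equation $\dot r=-Kr/N$ gives the bound for as long as $K/N\succeq\frac\lambda2I$. During that time \eqref{eq:speed} yields
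\begin{equation}\label{eq:near}
\|K(\Theta_s)/N-\bar K\|\le2\delta,\qquad \Sigma(\Theta_s)/N\succeq\tfrac\lambda2I .
\end{equation}
Since $2\delta<\lambda/2$, continuity shows that these bounds hold on all of $[0,t]$.

Let $\gamma$ be the standard Gaussian density. By Liouville's formula,
\[
\frac d{dt}\log\big[\gamma(\Phi_t)\det D\Phi_t\big]=(\operatorname{div}V-\Theta\cdot V)(\Phi_t)=\big(\langle r_c\,\cN F_c\rangle-\tr K/N\big)(\Phi_t).
\]
On $E_t$ we have $\int_0^t|\langle r_c\,\cN F_c\rangle|\,ds\le\cX_t+1$. Changing variables, we obtain for every Borel $g\ge0$
\begin{equation}\label{eq:cov}
\E\big[g(\Theta_t)e^{-\cX_t}\one_{E_t}\big]\le e^{1+t\Xi}\int_{\Phi_t(E_t)}g\,\gamma,\qquad
\Xi=\begin{cases}R+1&\text{in case (a)},\\ \tr\bar K+\lambda/8&\text{in case (b)}.\end{cases}
\end{equation}

\subsection{The volume of the trained weights}
Call a Borel function $g\ge0$ \emph{regular} if it is a finite sum of nonnegative functions, each of which is, for fixed hidden weights, either convex or a polynomial of degree at most $6$ in the output weights. The functions $G$, $Y$ and $e^{sX}$, $s\ge0$, are regular.

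\begin{lemma}\label{lem:vol}
In case (b), $\delta$ can be chosen independently of $R$ and $M$ so that, for all $t\ge0$ and all regular $g$,
\[
\int_{\Phi_t(E_t)}g\,\gamma\le C_R\,e^{-t(\tr\bar K-\lambda/8)}\,\E g .
\]
\end{lemma}

\begin{proof}
Let $\mathbf a\in\R^M$ collect all output weights. Then $(F_c)_c=H\mathbf a$, where $H$ depends only on the hidden weights and $HH^\top=\Sigma$. By \eqref{eq:near}, only hidden weights with $\Sigma/N\succeq\frac\lambda2I$ contribute to the integral. For these write $\mathbf a=\mathbf a^\perp+H^\top\Sigma^{-1}F$, with $H\mathbf a^\perp=0$.

A \emph{fiber} is obtained by fixing the hidden weights and $\mathbf a^\perp$. It is parameterized by $F\in\R^N$. On a fiber the conditional law of $F$ is $N(0,\Sigma)$, whose density is at most $C$. Let $\mathcal S\subset\R^N$ be the part of the fiber that lies in $\Phi_t(E_t)$. On $\mathcal S$ we have $|r|_N\le R$, so the standard Gaussian coordinate $\Sigma^{-1/2}F$ is bounded by $C_R$. It follows that
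\[
\sup_{\mathcal S}g\le C_R\,\E[g\mid\text{fiber}].
\]
For polynomials this is equivalence of norms in finite dimension. For convex functions it holds because the value at a point is at most the mean over the unit ball around it. It remains to show that
\begin{equation}\label{eq:vol}
\operatorname{vol}(\mathcal S)\le C_R\,e^{-t(\tr\bar K-\lambda/8)}.
\end{equation}

Take two trajectories $\Theta_s,\Theta'_s$ that start in $E_t$ and lie in the same fiber at time $t$. Put $d_s=\Theta_s'-\Theta_s$ and $q_s=r_s'-r_s$. Below, constants without a subscript do not depend on $R$ or $\delta$. We have $|d_t|^2=q_t^\top\Sigma^{-1}q_t\le C|q_t|^2$. By \eqref{eq:near}, $|\nabla F_c|\le C$ along both trajectories, so their speeds are at most $C\varrho(s)$. Hence $|d_s|\le C\varrho(s)$ for $s\le t$. Choose $t_0=t_0(R)\geq 0$ so that this bound is at most $1$ for $s\ge t_0$. If $t\le t_0$, then \eqref{eq:vol} holds because $\mathcal S$ is bounded. Assume $t>t_0$.

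Let $\chi(s)=\varrho(s)\Lambda(\Theta_s)$, so that $\int_0^t\chi\le\delta$. On $[t_0,t]$, Lemma~\ref{lem:init}(c) and \eqref{eq:near} give
\begin{equation}\label{eq:diff}
|\dot d|\le C|q|+\chi|d|,\qquad |\dot q+\bar Kq|\le2\delta|q|+C\chi|d| .
\end{equation}
The second inequality uses $N\dot q=-K(\Theta')q-(K(\Theta')-K(\Theta))r$.

Use coordinates in an orthonormal eigenbasis of $\bar K$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Suppose that the first $k-1$ coordinates of $q_t$ vanish. Put $\vartheta=\lambda/(8N)$. Choose $\kappa\in[\lambda_k-\vartheta,\lambda_k]$ at distance at least $\vartheta'=\vartheta/(4N)$ from every eigenvalue. This is possible because the excluded intervals have total length at most $\vartheta/2$. Note that $\kappa\ge\lambda/2$. Set
\[
d^*=\max_{[t_0,t]}e^{\kappa s}|d_s|,\qquad q^*=\max_{[t_0,t]}e^{\kappa s}|q_s| .
\]
Integrating the first inequality of \eqref{eq:diff} backward from $t$ gives $d^*\le Cq^*+\delta d^*$. Hence $d^*\le Cq^*$.

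Let $\Pi$ be the spectral projection of $\bar K$ onto the eigenvalues above $\kappa$, and put $\zeta=\dot q+\bar Kq$. Since $\kappa<\lambda_k$, we have $(I-\Pi)q_t=0$. Therefore
\[
q_s=e^{-(s-t_0)\bar K}\Pi q_{t_0}+\int_{t_0}^se^{-(s-u)\bar K}\Pi\zeta_u\,du-\int_s^te^{(u-s)\bar K}(I-\Pi)\zeta_u\,du .
\]
Multiplying by $e^{\kappa s}$ and using \eqref{eq:diff},
\[
q^*\le e^{\kappa t_0}|q_{t_0}|+\sup_s\int_{t_0}^te^{-\vartheta'|s-u|}\big(2\delta q^*+C\chi(u)d^*\big)\,du\le C_R+(4/\vartheta'+C)\,\delta q^* .
\]
Fix $\delta$ so small that the last term is at most $q^*/2$. Then $|q_t|\le C_Re^{-(\lambda_k-\vartheta)t}$.

So, for each $k$, two points of $\mathcal S$ with the same first $k-1$ coordinates are within $C_Re^{-(\lambda_k-\vartheta)t}$ of each other. Take a compact subset of $\mathcal S$, and apply Fubini's theorem to its projections onto the first $k$ coordinates, for $k=1,\dots,N$. Its volume is at most $\prod_kC_Re^{-(\lambda_k-\vartheta)t}$. Inner regularity gives \eqref{eq:vol}.
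\end{proof}

\subsection{Proof of Theorem 1 for $C^2$ activations}
For regular $g$, the right side of \eqref{eq:cov} is at most $C\,\E g$ in case (a). By Lemma~\ref{lem:vol}, it is at most $C_Re^{\lambda t/4}\E g$ in case (b). In both cases there is thus a constant $C_1$, independent of $m,n$, such that
\begin{equation}\label{eq:transfer}
\int_0^T\varrho(t)\,\E\big[g(\Theta_t)e^{-\cX_t}\one_{E_t}\big]\,dt\le C_1\E g .
\end{equation}
Let $\tau=\sup\{t<T:\cY_t\le\delta\}$ and $S=\int_0^T\varrho<\infty$. Values at $\tau$ are understood as increasing limits. For $t<\tau$, Jensen's inequality for the probability measure $\varrho(s)\,ds/S$ gives
\[
e^{2\cX_t}\le1+\frac1S\int_0^t\varrho(s)e^{2SX(\Theta_s)}\,ds .
\]
Multiply by $e^{-\cX_t}$, use $\cX_s\le\cX_t$, and let $t\uparrow\tau$. By \eqref{eq:transfer} and Lemma~\ref{lem:init}(b),
\[
\E[e^{\cX_\tau}\one_{\Omega_0}]\le1+C_1S^{-1}\E e^{2SX}\le C .
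\]
So there is a constant $R'$ for which $\Omega_1=\Omega_0\cap\{\cX_\tau\le R'\}$ has probability at least $1-\varepsilon/2$. Applying \eqref{eq:transfer} to $Y$ and to $G$ gives
\[
\E[\cY_\tau\one_{\Omega_1}]\le C_1e^{R'}\E Y=o(1),\qquad \E\Big[\one_{\Omega_1}\int_0^\tau\varrho(t)G(\Theta_t)\,dt\Big]\le C .
\]
If $\tau<T$, then $\cY_\tau=\delta$. By Markov's inequality, for large $M$ there is an event $\Omega_2\subset\Omega_1$ of probability at least $1-\varepsilon$ on which $\tau=T$ and $\int_0^T\varrho\,G\,dt\le C$. By \eqref{eq:speed}, on $\Omega_2$ we have
\begin{equation}\label{eq:done}
\int_0^T|\dot K(x,x';\Theta_t)|\,dt\le\frac CM,\qquad \int_0^T\varrho(t)\Lambda(\Theta_t)\,dt\le1 .
\end{equation}
This proves the theorem for $\phi\in C^2$. We record for later that in case (a), \eqref{eq:cov} also gives
\begin{equation}\label{eq:later}
\E[g(\Theta_t)\one_{\Omega_2}]\le C\,\E g\qquad\text{for all }t<T\text{ and all Borel }g\ge0 .
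\end{equation}

\subsection{Proof of Theorem 1 in general}\label{sec:rough}
Let $\phi_k$ be mollifications of $\phi$ at scales tending to zero. Since $\phi''\in L^2+L^\infty$, the derivative $\phi'$ is uniformly continuous. So $\phi_k\to\phi$ and $\phi_k'\to\phi'$ uniformly. Fix $m,n$ with $mn\ge M_0$. In case (b), dominated convergence shows that the hypothesis holds for $\phi_k$ with $\lambda/2$ in place of $\lambda$ when $k$ is large, and we use the constants for $\lambda/2$.

Start all the mollified flows $\Theta^k$ from the same $\Theta_0$. For each large $k$, \eqref{eq:done} holds with probability at least $1-\varepsilon$, with the same $C$ and $\varrho$. Hence, with probability at least $1-\varepsilon$, it holds for infinitely many $k$. Fix such a $\Theta_0$ and such a subsequence, and let $\Theta$ be any solution for $\phi$.

On a compact interval $[0,T']\subset[0,T)$, all these trajectories stay in one ball, by the bound $|\Theta_t-\Theta_0|^2\le t\mathcal L(\Theta_0)$. On this ball the fields $V_k$ converge uniformly to $V$, and the outputs and their gradients are uniformly bounded. While $|\Theta_t-\Theta^k_t|\le1$, Lemma~\ref{lem:init}(c) for $\phi_k$ gives
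\[
|\dot\Theta_t-\dot\Theta^k_t|\le|V(\Theta_t)-V_k(\Theta_t)|+C'\big(1+\Lambda^k(\Theta^k_t)\big)|\Theta_t-\Theta^k_t|,
\]
with $C'$ independent of $k$. The integrals $\int_0^{T'}\Lambda^k(\Theta^k_t)\,dt$ are bounded by \eqref{eq:done}. Gr\"onwall's inequality shows that $\Theta^k\to\Theta$ uniformly on $[0,T']$. Since $\Theta$ was arbitrary, the solution is unique. The kernels converge at each time, so every sum in \eqref{eq:main} is at most $C/M$. \qed

\section{Proofs of Theorems 2 and 3}\label{app:lower}

\subsection{Proof of Theorem 2}
Write $\Gamma=\Gamma_{x_1}$, so that $\frac d{dt}=-r\Gamma$. For a member put $p=\nabla f=(v,\alpha)$. Then
\[
\Gamma K=m^{-3/2}\sum_j2\nabla^2f(p,p)(\theta_j),\qquad \Gamma^2K=m^{-2}\sum_j\big(2\nabla^3f(p,p,p)+4|\nabla^2f\,p|^2\big)(\theta_j).
\]

\paragraph{Step 1: $\E|\Gamma^2K|\le C/M$.}
In this step dots denote derivatives along the line $\theta+sp$ at $s=0$. The notation $Z=O(n^{-b})$ means that every moment of $n^b|Z|$ is bounded. We have $p=O(1)$ and $\dot u^l=O(n^{-1/2})$. Given $w$, the coordinates of $g^l$ and $\dot z^l$ are Gaussian with variance $\lesssim1/n$, so the $\ell^4$ norms of these vectors are $O(n^{-1/4})$. From
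\[
\ddot z^l=2V^l\dot u^{l-1}+W^l\ddot u^{l-1},\qquad \ddot h^l=\phi''(z^l)(\dot z^l)^2+\phi'(z^l)\ddot z^l
\]
we get $\ddot z^l,\ddot h^l=O(n^{-1/2})$ and $\ddot u^l=O(n^{-1})$ by induction. H\"older's inequality now gives
\[
\nabla^3f(p,p,p)=\frac{3\alpha\cdot\ddot h^L}{\sqrt n}+\sum_l\Big[3\bar g^l\cdot V^l\ddot u^{l-1}+g^l\cdot\big(\phi'''(z^l)(\dot z^l)^3+3\phi''(z^l)\dot z^l\ddot z^l\big)\Big]=O(n^{-1}).
\]
Next differentiate \eqref{eq:back}. Since $\dot g^L=\alpha/\sqrt n$ and $\phi''(z^l)\dot z^lg^l=O(n^{-1/2})$, downward induction shows that the derivatives of $g^l$ and $\bar g^l$ are $O(n^{-1/2})$. Hence $\nabla^2f\,p=O(n^{-1/2})$, and the claim follows.

\paragraph{Step 2: $|r|$ and $M|\Gamma K|$ at time $0$ are bounded away from zero in probability.}
Given the hidden weights, $r$ is Gaussian with variance $\Sigma$. Also, $M\Gamma K$ is a polynomial of degree at most $3$ in Gaussian variables, with second moment $\bar D=\frac1m\sum_jD(w_j)$, where $D=n^2\E_a[(2\nabla^2f(p,p))^2]$. The Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $Z$ of degree at most $3$ in Gaussian variables satisfies $\Prob(|Z|\le s\|Z\|_{L^2})\le Cs^{1/3}$, with $C$ absolute. It thus suffices to bound $\Sigma$ and $\bar D$ away from zero in probability as $M\to\infty$. By passing to subsequences, we may assume that $n$ is fixed or that $n\to\infty$.

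Suppose $n$ is fixed, so that $m\to\infty$. By \eqref{eq:hess}, the part of $\nabla^2f(p,p)$ that is linear in $a$ is $2n^{-3/2}(h^L)^\top JJ^\top a$. It is nonzero wherever $\nabla_w|h^L|^2\ne0$. The function $|h^L|^2$ is not constant, because $u^0\neq0$ and $\phi$ is continuous and not constant. So $\E D>0$ and $\E\Sigma>0$, and the law of large numbers applies.

Suppose $n\to\infty$. The coefficient of $a_i^3$ in $\nabla^2f(p,p)$ is $n^{-3/2}b_i$, where, with $z_i=z_i^L$,
\[
b_i=(\phi'^2\phi'')(z_i)\,|\nabla z_i|^4+\phi'(z_i)^3\,\nabla^2z_i(\nabla z_i,\nabla z_i).
\]
Projection onto the Hermite polynomials $a_i^3-3a_i$ gives $D\ge\frac{24}n\sum_ib_i^2$. The second term of $b_i$ vanishes if $L=1$. Otherwise $z_i$ is $\sqrt2$ times a network of depth $L-1$ plus a bias, so that term has $L^2$ norm at most $C/n$ by \eqref{eq:three}.

For the first term, note that $|\nabla z_i|\ge|u^{L-1}|$. Let $\zeta$ be a standard Gaussian. By the law of large numbers in each layer, $|u^l|\to c_l>0$ in probability, where $c_0=|u^0|$ and $c_l^2=2\E\phi(c_{l-1}\zeta)^2+\beta^2$. In the same way, $\frac1n\sum_i(\phi'^2\phi'')(z_i)^2$ converges to $\E(\phi'^2\phi'')(c_{L-1}\zeta)^2$. This limit is positive, because $\phi'^3$ is not constant. So both $D$ and $|h^L|^2/n$ exceed a positive constant with probability tending to one. By Markov's inequality, with probability tending to one this holds for at least half of the members, whatever $m$ is.

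\paragraph{Step 3: conclusion.}
Take the event $\Omega_2$ of Appendix~\ref{app:main} for $T=1$, with $\varepsilon/3$ in place of $\varepsilon$. On this event $r_t=r_0\exp(-\int_0^tK)$ keeps its sign, and $e^{-(R+1)}|r_0|\le|r_t|\le R$. Integrating twice gives, for $t<1$,
\[
|K(\Theta_t)-K(\Theta_0)|\ge\Big(\int_0^t|r_s|\,ds\Big)\Big(|\Gamma K(\Theta_0)|-R\int_0^t|\Gamma^2K(\Theta_s)|\,ds\Big).
\]
By Step 2 there is $c_1>0$ such that, for large $M$, both $|r_0|$ and $M|\Gamma K(\Theta_0)|$ are at least $c_1$ outside an event of probability $\varepsilon/3$. By Step 1 and \eqref{eq:later},
\[
\E\Big[\one_{\Omega_2}MR\int_0^t|\Gamma^2K(\Theta_s)|\,ds\Big]\le Ct .
\]
For small $t$, the variable inside the expectation is at most $c_1/2$ outside another event of probability $\varepsilon/3$. The theorem follows with $c=te^{-(R+1)}c_1^2/2$. \qed

\subsection{Proof of Theorem 3}
Put $q=|u^0|^2$. The ensemble consists of $M$ neurons $(z,a)$, initially independent with law $N(0,q)\otimes N(0,1)$. The kernel $K$ is the average over the neurons of
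\[
k=\phi(z)^2+qa^2\phi'(z)^2 .
\]
Change the coordinate $z$ to $v=\int_0^zds/\phi'(s)$. In the coordinates $(v,a)$, the vector field $Z=(qa,\ \phi(z(v)))$ is $C^1$, globally Lipschitz and divergence free. Let $\Psi_\tau$ be its flow. By \eqref{eq:flow}, at time $t$ every neuron has been moved by $\Psi_{s(t)/\sqrt M}$, where $s(t)=-\int_0^tr$.

Suppose that the divergence claimed in the theorem fails. Then there are $c,p_0>0$ and a sequence $M\to\infty$ along which
\begin{equation}\label{eq:event}
\sup_{t\le T}|K(\Theta_t)-K(\Theta_0)|\le c/M
\end{equation}
holds with probability at least $3p_0$. We will deduce the stated regularity of $\phi$.

The initial kernel converges in probability to a constant, and $r_0$ converges in law to a non-degenerate Gaussian. On the event \eqref{eq:event} with $M\ge c$, we have $|s(T)|\ge|r_0|Te^{-T(K(\Theta_0)+1)}$. So there is $s_0>0$ such that, with probability at least $2p_0$, \eqref{eq:event} holds and the continuous function $s$ reaches $s_0$ or $-s_0$ by time $T$. Passing to a subsequence, we obtain for one fixed choice of sign
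\[
\Prob\Big(\Big|\sum_{i=1}^M\xi_i\Big|\le c\Big)\ge p_0,\qquad \xi=k\circ\Psi_\tau-k,\qquad \tau=\pm s_0/\sqrt M .
\]
Here $\xi_i$ is the value of $\xi$ at the initial position of neuron $i$. Since $\tau$ is deterministic, the $\xi_i$ are independent and identically distributed.

Esseen's concentration inequality \cite{Ess} bounds this probability by
\[
C\Big(M\,\E\min\big\{(\xi_1-\xi_2)^2/c^2,\ 1\big\}\Big)^{-1/2},
\]
with $C$ absolute. Hence $\E\min\{(\xi_1-\xi_2)^2,c^2\}\le C\tau^2$. Let $\mathcal C=[-R,R]^2$ in the coordinates $(v,a)$, with $R\ge1$. As $\tau\to0$, $\xi\to0$ uniformly on $\mathcal C$. Restrict the last expectation to the event that both neurons lie in $\mathcal C$. For small $\tau$ the restricted expectation equals $2\Prob(\mathcal C)^2\Var(\xi\mid\mathcal C)$. Thus
\[
\limsup\,\Var(\xi/\tau\mid\mathcal C)\le C_2,
\]
with $C_2$ independent of $R$.

Because $\Psi_\tau$ preserves area, $\xi/\tau$ converges in the sense of distributions to
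\[
Zk=4qa\,\phi\,\phi'^2+q^2a^3\,\partial_v(\phi'^2).
\]
The initial density of $(v,a)$ is continuous and positive. So $\xi/\tau$ minus its conditional mean is bounded in $L^2(\mathcal C)$. Testing against one bump function shows that the conditional means are bounded too. By weak compactness and lower semicontinuity, $Zk\in L^2(\mathcal C)$ and $\Var(Zk\mid\mathcal C)\le C_2$.

Testing against products of a function of $v$ and a function of $a$ now shows that $\partial_v(\phi'^2)\in L^2_{\rm loc}$. Since $\phi'$ is bounded above and away from zero, it is locally absolutely continuous, and $\partial_v(\phi'^2)=2\phi'^2\phi''$. The function $Zk$ is odd in $a$, so its conditional mean on $\mathcal C$ is zero. Letting $R\to\infty$ gives $\E(Zk)^2\le C_2$. Finally, projection onto $a^3-3a$ gives
\[
24q^4(\inf\phi')^4\,\E\phi''(z)^2\le\E(Zk)^2<\infty ,
\]
as required. \qed

\end{document}
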